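\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\T}{\mathcal{T}}
\newcommand{\No}{\mathbb{N}^{*}}
\newcommand{\al}{\aleph_{0}}
\newcommand{\Lat}{\mathfrak{L}}
\newcommand{\class}[1]{\mathfrak{T}_{\mathrm{#1}}}
\newcommand{\SI}{\class{SI}}
\newcommand{\Dec}[1]{\mathfrak{T}_{#1\text{-d}}}
\newcommand{\Shi}[1]{\mathfrak{T}_{#1\text{-s}}}
\newcommand{\Fin}[1]{\mathfrak{T}_{#1\text{-f}}}
\newcommand{\spec}{\mathit{Spec}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Sm}{\mathsf{Sm}}
\newcommand{\Sw}{\mathrm{Sw}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\code}{\mathrm{code}}

\begin{document}

\title{The lattice of theory combination methods is rigid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
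\maketitle

\begin{abstract}
The sharp methods for combining two decidable, one-sorted theories over disjoint countable signatures form a complete lattice.
We prove that the order of this lattice determines each of its elements: the lattice has no nontrivial automorphism, and it is bi-interpretable, without parameters, with third-order arithmetic.
In particular, stable infiniteness, gentleness and the Galois connection itself are first-order definable from inclusion.
The proof rests on two structure theorems.
First, every combination problem splits into two problems in which one theory is stably infinite.
Second, the theories that can be combined with a given stably infinite theory are determined by two families of tests, which adapt the $S$-decidability and $S$-finality of Toledo and Zohar from numbers to finite sets of numbers.
\end{abstract}

\section{Introduction}

A solver for Satisfiability Modulo Theories (SMT) has separate decision procedures for separate theories, and has to make them cooperate on formulas that mix their symbols.
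This cannot always be done, even when the signatures are disjoint \cite{Bonacina}.
A \emph{combination method} names two properties, one for each theory, under which it can.
The Nelson--Oppen method pairs stable infiniteness with itself \cite{NelsonOppen}.
The shiny method pairs shininess with plain decidability \cite{shiny}.
The gentle method pairs gentleness with having computable finite spectra \cite{gentle,CADE25}.

Przybocki, Toledo and Zohar \cite{POPL} proved these methods \emph{sharp}: neither side can be enlarged while the other is kept.
They also showed that the properties occurring in sharp methods form a complete lattice $\Lat$, with an order-reversing map $G$ that sends each side of a method to the other.
Several parts of $\Lat$ have been charted.
It is uncountable \cite{POPL}, and the three classical methods generate ten of its elements \cite{closure}.
Toledo and Zohar \cite{TZ} found two families of sharp methods indexed by the computable sets $S$ of positive integers, and proved that each family is ordered like those sets.

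Sets of cardinalities thus leave a trace in the order of $\Lat$, and we ask how far this goes.
Does the position of a method in the lattice determine the method?
How much of the lattice can be detected by properties like those of \cite{TZ}?
We answer both questions in the setting of those papers: theories are one-sorted, signatures are countable and disjoint, and decidability refers to quantifier-free satisfiability.
\begin{enumerate}
\item Every element of $\Lat$ is determined by its meet and its join with stable infiniteness (\Cref{thm:split}).
\item The theories combinable with a decidable, stably infinite theory are determined by which tests it passes from two families (\Cref{thm:tests}). These are versions of $S$-decidability and $S$-finality in which $S$ becomes a sequence of finite sets.
\item The ordered set $\Lat$ is bi-interpretable with third-order arithmetic (\Cref{thm:main}). Hence it has no nontrivial automorphism, and $G$ is its only order-reversing bijection. Every sharp method that can be specified in third-order arithmetic, including those mentioned above by name, is singled out by a first-order formula that speaks only of inclusion.
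\end{enumerate}
The last result also limits what a description of all sharp methods could achieve.
The lattice has exactly $2^{2^{\al}}$ elements, and one of its first-order properties is equivalent to the continuum hypothesis.

Our tests adapt the test theories of \cite{POPL,TZ}, whose use of halting times goes back to \cite{Bonacina}.
The form of the main theorem comes from computability theory, where Slaman and Woodin proposed bi-interpretability with arithmetic as a description of degree structures \cite{Slaman}.
The theories of the Medvedev and Weihrauch lattices are known to be equivalent to third-order arithmetic \cite{LNS,Shafer,Weihrauch}.
We use none of these results on degrees.

\Cref{sec:prem} fixes the background.
\Cref{sec:split,sec:tests} prove the two structure theorems.
\Cref{sec:known} defines $S$-shininess and arithmetic from the order of $\Lat$, and \Cref{sec:all} extends this to every method.
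\Cref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prem}

Let $\No=\mathbb{N}\setminus\{0\}$, $\Omega=\No\cup\{\al\}$ and $S_{\omega}=S\cup\{\al\}$.
Intervals $[p,q]$ are taken in $\Omega$, and $\max\emptyset=0$.
A subset of $\Omega$ is \textbf{bounded} if it is a finite subset of $\No$, and \textbf{cofinite} if its complement is bounded.
For $m\in\No$, the set $[m,\al]$ is a \textbf{tail}, and $U\cap[m,\al]$ is a \textbf{truncation} of $U$.
We write $H$ for the halting set.

\subsection{First-order logic}

Signatures are one-sorted, countable and effectively presented.
A \textbf{theory} is any set of sentences, and it is \textbf{decidable} if satisfiability of quantifier-free formulas in its models is decidable.
The \textbf{spectrum} $\spec_{\T}(\phi)$ is the set of $n\in\Omega$ such that $\phi$ is satisfiable in a model of $\T$ of size $n$.
By compactness and the L\"owenheim--Skolem theorem, a spectrum is bounded or contains $\al$.
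The sentences $\psi_{=n}$ and $\psi_{\geq n}$ say that there are exactly, and at least, $n$ elements.
Adding to $\phi$ the condition that $m$ fresh variables are distinct truncates its spectrum at $m$.

\subsection{Theory combination and its lattice}

Let $\mathfrak{T}$ be the set of decidable theories, with symbols drawn from a fixed countable pool.
Two theories are \textbf{combinable} if their union $\T_1\sqcup\T_2$, after renaming to make the signatures disjoint, is decidable.

\begin{lemma}[Fontaine's lemma \cite{gentle,POPL}]\label{lem:fontaine}
$\T_1$ and $\T_2$ are combinable iff one can decide, for conjunctions of literals $\phi_1$ and $\phi_2$, whether $\spec_{\T_1}(\phi_1)$ meets $\spec_{\T_2}(\phi_2)$.
\end{lemma}

For $X\subseteq\mathfrak{T}$, let $G(X)$ consist of the decidable theories combinable with every member of $X$, and let $\Cl(X)=G(G(X))$.
The set $X$ is \textbf{closed} if $\Cl(X)=X$, and a \textbf{sharp method} is a pair $(X,G(X))$ with $X$ closed.
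Every $G(X)$ is closed.
The closed sets, ordered by inclusion, form a complete lattice $\Lat$, on which $G$ is an order-reversing involution.
Meets are intersections, and joins are given by $\bigvee_k X_k=G(\bigcap_k G(X_k))$.

We recall the properties we need; \Cref{tab:notation} collects the notation.
Below, $\phi$ ranges over quantifier-free formulas and $S\subseteq\No$ is computable.
A decidable theory $\T$ is:
\begin{itemize}
\item \textbf{stably infinite} if every nonempty $\spec_{\T}(\phi)$ contains $\al$;
\item \textbf{infinitely decidable} if $\al\in\spec_{\T}(\phi)$ is decidable;
\item \textbf{$S$-decidable} if $x\in\spec_{\T}(\phi)$ is decidable, given $\phi$ and $x\in S$;
\item \textbf{$S$-shiny} if from $\phi$ one can compute a description of $\spec_{\T}(\phi)$ as a finite subset of $S$, or as the union of such a set and a tail;
\item \textbf{$S$-restricted} if every bounded $\spec_{\T}(\phi)$ is contained in $S$;
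\item \textbf{$S$-final} if from a $\T$-satisfiable $\phi$ one can compute $n\in\No$ such that $\spec_{\T}(\phi)\cap S_{\omega}=[n,\al]\cap S_{\omega}$.
\end{itemize}
The last four notions are from \cite{TZ}.
As shown there, \textbf{shiny} means $\emptyset$-shiny, \textbf{gentle} means $\No$-shiny, and having \textbf{computable finite spectra} means being $\No$-decidable.

\begin{table}[t]
\centering
\begin{tabular}{@{}l@{\qquad}l@{\qquad}l@{}}
\hline
\textbf{Symbol} & \textbf{Meaning} & \textbf{Definition}\\
\hline
$\class{shiny}$, $\class{gentle}$ & Shiny, gentle & \Cref{sec:prem}\\
$\SI$, $\class{ID}$ & Stably infinite, infinitely decidable & \Cref{sec:prem}\\
$\class{CFS}$ & Computable finite spectra & \Cref{sec:prem}\\
$\Dec{S}$, $\Shi{S}$ & $S$-decidable, $S$-shiny & \Cref{sec:prem}\\
$\Sm(x,U)$ & Smooth from $x$ to $U$ & \Cref{sec:prem}\\
$\Fin{B}$ & $B$-final, for a block sequence $B$ & \Cref{sec:tests}\\
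$\sO_Z$ & No spectrum has its maximum in $Z$ & \Cref{sec:known}\\
$\sN_Z$, $\sM_z$ & $G(\sO_Z)$, $\sN_{\No\setminus\{z\}}$ & \Cref{sec:known}\\
\hline
\end{tabular}
\vspace{2mm}
\caption{Sets of decidable theories. In subscripts, $x$ abbreviates $\{x\}$.}
\label{tab:notation}
\end{table}

\begin{proposition}[\cite{POPL,TZ}]\label{prop:known}
$G(\SI)=\SI$, and $G(\Dec{S})=\Shi{S}$ for computable $S$.
In particular, $\class{shiny}=G(\mathfrak{T})$ is the least element of $\Lat$, and $\class{gentle}=G(\class{CFS})$.
\end{proposition}

\subsection{Lists of spectra}

By \Cref{lem:fontaine} only spectra matter, so we work with them directly.

\begin{definition}
A \textbf{list} is a sequence $A=(A_i)_{i\in\mathbb{N}}$ of subsets of $\Omega$, each bounded or containing $\al$, such that $\max A_i\geq m$ is decidable given $i$ and $m\in\No$.
We write $A\perp B$ if $A_i\cap B_j\cap[m,\al]\neq\emptyset$ is decidable given $i$, $j$ and $m\in\No$.
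\end{definition}

Membership in $A_i$ need not be decidable.
However, if $A_i$ is known to be bounded, its maximum can be found by search.
We allow tuples as indices, and regard a single set as a constant list.

The spectra of the quantifier-free formulas of a decidable theory form a list.
Conversely, a list $A$ gives a theory $\T_A$ with nullary predicates $P_i$ and axioms
\[
\{P_i\rightarrow\neg P_j: i\neq j\}\cup\{P_i\rightarrow\neg\psi_{=n}: n\notin A_i\}\cup\{P_i\rightarrow\neg\psi_{\geq n}: n>\max A_i\}.
\]
The spectrum of a conjunction of literals in $\T_A$ is empty, a tail, or a truncation of some $A_i$.
We can compute which, and every truncation occurs.
So $\T_A$ is decidable, and by \Cref{lem:fontaine} it is combinable with $\T_B$ iff $A\perp B$.
By the same lemma, if $A$ is the list of $\T$, then $\T$ and $\T_A$ are combinable with the same theories, and so belong to the same closed sets.

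We therefore identify $A$ with $\T_A$, and treat closed sets as sets of lists.
Each property above applies to a list with $A_i$ in place of $\spec_{\T}(\phi)$.
For example, $\class{ID}=G(\{\al\})$.
Let $I^S$ be the list with $I^S_x=\{x\}$ for $x\in S$, and $I^S_x=\emptyset$ otherwise.
Then $\Dec{S}=G(I^S)$ and $\Shi{S}=\Cl(I^S)$.

An \textbf{$A$-union} is a finite, possibly empty, union of tails and truncations of sets of $A$.
The next lemma is immediate from the definition of $\perp$, and we often use it without comment.

\begin{lemma}\label{lem:unions}
If from $k$ one can compute an expression of $A'_k$ as an $A$-union, then $A'\in\Cl(A)$.
\end{lemma}

In particular $\Cl(A)$ contains each single set $A_i$.
It also contains the \textbf{bounded part} $A^{b}$ of $A$, where $A^{b}_{i,n}=A_i$ if $\max A_i=n\in\mathbb{N}$, and $A^{b}_{i,n}=\emptyset$ otherwise.

For a partial converse we use a local form of smoothness.
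Let $x\in\No$, and let $U\subseteq[x+1,\al]$ be nonempty and either bounded or cofinite.
Put
\[
\Sm(x,U)=\{A : A\perp U,\text{ and every $A_i$ that contains $x$ meets $U$}\}.
\]
Let $\Sw(x,U)$ be the list whose $k$-th set is $U\cup\{x\}$ if $k\in H$, and $U$ otherwise.
For $U=\{m\}$ this is essentially the test theory $\T^m_x$ of \cite{POPL}.

\begin{lemma}\label{lem:cover}
\begin{enumerate}
\item $\Sm(x,U)=G(\Sw(x,U))$, so this set is closed.
\item Let $C$ be bounded or cofinite. If $A\perp\Omega\setminus C$ and $C\in\Cl(A)$, then $C$ is an $A$-union.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $A\perp\Sw(x,U)$ then $A\perp U$, and an $A_i$ that contains $x$ and misses $U$ would let us decide $H$.
Conversely, if $A\in\Sm(x,U)$, then a truncation of $A_i$ meets $U\cup\{x\}$ iff it meets $U$.

(2) Take a finite $x\in C$ such that $U=[x+1,\al]\setminus C$ is nonempty.
Then $C\notin\Sm(x,U)$, so $A\notin\Sm(x,U)$ by (1).
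As $A\perp U$, some $A_i$ contains $x$ and misses $U$, that is, $x\in A_i\cap[x,\al]\subseteq C$.
There are finitely many such $x$, and the rest of $C$ is empty or a tail. \qed
\end{proof}

\section{First Structure Theorem}\label{sec:split}

We first reduce arbitrary combinations to those with a stably infinite side.
Given a list $A$, define the stably infinite list $A^{\uparrow}$ by $A^{\uparrow}_i=A_i\cup[\max A_i,\al]$ if $A_i\neq\emptyset$, and $A^{\uparrow}_i=\emptyset$ otherwise.
We may be unable to tell whether $A^{\uparrow}_i$ differs from $A_i$, so the next lemma is not a case of \Cref{lem:unions}.

\begin{lemma}\label{lem:up}
$A^{\uparrow}\in\Cl(A)$.
\end{lemma}

\begin{proof}
Let $B\perp A$, and let $V=B_j\cap[m,\al]$.
We first decide whether $A_i$ meets $V$.
If it does, so does $A^{\uparrow}_i$.
If it does not, one of $A_i$ and $V$ is bounded, so we can compare their maxima by search.
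In this case $A^{\uparrow}_i$ meets $V$ iff $0<\max A_i<\max V$. \qed
\end{proof}

\begin{theorem}\label{thm:split}
For all lists $A$ and $B$, we have $A\perp B$ iff $A^{\uparrow}\perp B$ and $A\perp B^{\uparrow}$.
Consequently, for every closed set $X$,
\[
A\in X\quad\Longleftrightarrow\quad A^{\uparrow}\in X\cap\SI\ \text{ and }\ A\in X\vee\SI .
\]
\end{theorem}

\begin{proof}
Both left-to-right implications follow from \Cref{lem:up}.
The sets $A^{\uparrow}_i\cap B_j$ and $A_i\cap B^{\uparrow}_j$ contain $A_i\cap B_j$.
The first equals it if $\max B_j\leq\max A_i$, and the second equals it otherwise.
So a tail meets $A_i\cap B_j$ iff it meets both sets, which proves the first equivalence.

Now suppose $A^{\uparrow}\in X$ and $A\in X\vee\SI=G(G(X)\cap\SI)$, and take $B\in G(X)$.
Then $A^{\uparrow}\perp B$.
Also $B^{\uparrow}\in G(X)\cap\SI$ by \Cref{lem:up}, so $A\perp B^{\uparrow}$.
Hence $A\perp B$, and $A\in G(G(X))=X$. \qed
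\end{proof}

\section{Second Structure Theorem}\label{sec:tests}

We next describe the closure of a stably infinite theory by two families of properties.

\begin{definition}
\begin{enumerate}
\item A list $B$ is \textbf{bounded} if all its sets are. For such $B$, a list $A$ is \textbf{$B$-decidable} if $A\perp B$.
\item A \textbf{block sequence} is a bounded list $B$ of nonempty sets such that $k\mapsto\min B_k$ is computable and $\max B_k<\min B_{k+1}$ for all $k$.
\item For a block sequence $B$, a list $A$ is \textbf{$B$-final} if it is stably infinite and $B$-decidable, and there is a computable $h$ such that every nonempty $A_i$ meets $B_k$ for all $k\geq h(i)$. These lists form the set $\Fin{B}$.
\end{enumerate}
\end{definition}

\begin{remark}
Let $B$ list the singletons of an infinite computable set $S$ in increasing order.
Then $B$-decidability is $S$-decidability.
$B$-finality is a relaxed form of $S$-finality: below the computed threshold, a spectrum may contain any computed subset of $S$.
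\end{remark}

Given a block sequence $B$ and a decidable relation $Q$, let $L_e=B_k$ for the least $k$ with $Q(e,k)$, and $L_e=\{\al\}$ if there is no such $k$.
To decide $\max L_e\geq m$, it suffices to try the finitely many $k$ with $\max B_k<m$.
So $L$ is a list, which we call a \textbf{delay} of $B$.

\begin{proposition}\label{prop:final}
A stably infinite list $A$ is $B$-final iff $A\perp L$ for every delay $L$ of $B$.
In particular, $\Fin{B}$ is closed.
\end{proposition}

\begin{proof}
($\Rightarrow$): Given $i,e,m$ with $A_i\neq\emptyset$, compute $k_0\geq h(i)$ with $\min B_{k_0}\geq m$.
If $Q(e,k)$ holds for some $k<k_0$, we know which set of $B$ is $L_e$, and we use $A\perp B$.
Otherwise $A_i$ meets $L_e\cap[m,\al]$.

($\Leftarrow$): The relation $k=e$ gives $A\perp B$.
Suppose a nonempty $A_i$ misses infinitely many $B_k$.
Let $Q(e,k)$ say that machine $e$ halts within $k$ steps and $A_i\cap B_k=\emptyset$.
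Then $A_i$ meets $L_e$ iff $e\notin H$, which is impossible.

Now let $Q((i,r),k)$ say that $k\geq r$ and $A_i\cap B_k=\emptyset$.
A nonempty $A_i$ meets $L_{i,r}$ iff it meets every $B_k$ with $k\geq r$.
We can test this, and such an $r$ exists, so a search computes $h(i)$. \qed
\end{proof}

The main result of this section says that no further tests are needed.

\begin{theorem}\label{thm:tests}
Let $A$ and $A'$ be stably infinite lists.
Then $A'\in\Cl(A)$ iff both of the following hold:
\begin{enumerate}
\item for every bounded list $B$, if $A$ is $B$-decidable then so is $A'$;
\item for every block sequence $B$, if $A$ is $B$-final then so is $A'$.
\end{enumerate}
\end{theorem}

\begin{proof}
The conditions are necessary because $G(B)$ and $\Fin{B}$ are closed.
Assume they hold.
By \Cref{lem:unions} we may replace the empty sets of $A$ and $A'$ by $\Omega$, so that all their sets contain $\al$.

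Let $V\perp A$; we must show $V\perp A'$.
After replacing $V$ by the list of all its truncations, it is enough to decide whether $A'_i$ meets $V_j$.
Since $A\perp V^b$, condition (1) gives $A'\perp V^b$.
So we can decide this once $V_j$ is known to be bounded, and it remains to find a computable $f$ such that
\begin{equation}\label{eq:bound}
A'_i\cap V_j=\emptyset\quad\Longrightarrow\quad\max V_j\leq f(i,j).
\end{equation}

If $A_l$ misses a truncation of $V_j$, then $V_j$ is bounded.
As $A\perp V$, we can therefore compute numbers $0=n_0<n_1<\cdots$ such that
\begin{equation}\label{eq:scale}
l,j\leq k\ \text{ and }\ \max V_j>n_{k+1}\quad\Longrightarrow\quad\max(A_l\cap V_j)>n_k .
\end{equation}
Call $k$ \emph{bad} if there are $i,j\leq k$ with $n_{k+1}<\max V_j\leq n_{k+2}$ and $A'_i\cap V_j=\emptyset$.
This is decidable.
For bad $k$, let $(i_k,j_k)$ be the lexicographically least such pair, and put
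\[
d_k=\min_{l\leq k}\,\max(A_l\cap V_{j_k}),\qquad E_k=V_{j_k}\cap[d_k,\al].
\]
The number $d_k$ is computable from $k$, and it is the minimum of $E_k$.
By \eqref{eq:scale}, $E_k\subseteq[n_k+1,n_{k+2}]$.
The set $E_k$ meets $A_0,\ldots,A_k$ and misses $A'_{i_k}$.

Consider the bad $k$ of one parity.
If there are infinitely many, the corresponding $E_k$ form a block sequence in $\Cl(V)$.
The list $A$ is final for this sequence, so by condition (2) $A'$ is too.
If there are finitely many, they lie below a constant.
Treating both parities, we get a computable nondecreasing $h$ such that $A'_i$ meets $E_k$ for every bad $k\geq h(i)$.

Let $K=\max\{i,j,h(i)\}$ and $f(i,j)=n_{K+1}$, and suppose \eqref{eq:bound} fails for $i$ and $j$.
As $V_j$ misses $A'_i$, it is bounded, so $n_{k+1}<\max V_j\leq n_{k+2}$ for some $k\geq K$.
Then $k$ is bad and $i_k\leq i$.
Thus $k\geq h(i_k)$, so $A'_{i_k}$ meets $E_k$, a contradiction. \qed
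\end{proof}

\begin{example}
The passage from numbers to finite sets is needed.
Let $A$ have the two sets $\{1,2\}\cup[5,\al]$ and $\{1,3\}\cup[5,\al]$, and let $C=\{1\}\cup[5,\al]$.
For every computable $S$, both lists are $S$-decidable and $S$-restricted.
If $A$ is $S$-shiny then $1\in S$, so $C$ is $S$-shiny.
If $A$ is $S$-final then $1\notin S$ or $S\cap[2,4]=\emptyset$, so $C$ is $S$-final.
Yet $C\notin\Cl(A)$: for the bounded list $B=\Sw(1,\{2,3\})$, $A$ is $B$-decidable and $C$ is not.
\end{example}

\section{Definability of the known methods}\label{sec:known}

From now on, \emph{definable} means first-order definable in $(\Lat,\subseteq)$ without parameters.
The map $G$ is not part of the language.
Since $\Lat$ is complete, we can refer to the join and the meet of all elements satisfying a given formula.

\subsection{Numbers and sets of numbers}

For a list $A$, let $W(A)=\{\max A_i: i\in\mathbb{N}\}\cap\No$.
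This set is computably enumerable.
If $S\subseteq W(A)$ is computable then $I^S\in\Cl(A)$: given $x\in S$, search for a set with maximum $x$ and truncate it at $x$.
For $Z\subseteq\No$ and $z\in\No$, put
\[
\sO_Z=\{A: W(A)\cap Z=\emptyset\},\qquad\sN_Z=G(\sO_Z),\qquad\sM_z=\sN_{\No\setminus\{z\}}.
\]
We have $\sO_x=\Sm(x,[x+1,\al])$ and $\sO_Z=\bigcap_{x\in Z}\sO_x$.
So $\sO_Z$ is closed and $\sN_Z=\bigvee_{x\in Z}\sN_x$.
Also $\sO_{\No}=\SI$, whence $\sN_{\No}=\SI$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item For closed $X$, exactly one of $\Shi{x}\subseteq X$ and $X\subseteq\sO_x$ holds, and exactly one of $\sN_x\subseteq X$ and $X\subseteq\Dec{x}$ holds.
\item $\sM_z=\SI\cap\Dec{z}\cap\bigcap_{y<z}\Sm(y,\{z\})$.
\item Let $S$ be computable and disjoint from $Z$. Then $\sN_Z\subseteq\Dec{S}$. If $S$ is infinite, no list in $\sN_Z$ has $\{\al\}$ among its sets.
\end{enumerate}
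\end{lemma}

\begin{proof}
(1) By truncation, $X\not\subseteq\sO_x$ iff $\{x\}\in X$.
This is the first claim, and applying it to $G(X)$ gives the second.

(2) The set $\sO_{\No\setminus\{z\}}$ contains all stably infinite lists, as well as $\{z\}$ and each $\Sw(y,\{z\})$.
This gives $\subseteq$.
Conversely, take $A$ in the right-hand side and $B$ with $W(B)\subseteq\{z\}$, and suppose $A_i$ and $B_j$ are nonempty.
If $\max B_j>z$, both contain $\al$.
Otherwise $\max B_j=z$, and $A_i$ meets $B_j\cap[m,\al]$ iff $m\leq z$ and $z\in A_i$.

(3) The first claim holds because $I^S\in\sO_Z$.
For the second, take the block sequence of singletons of $S$, and its delay $L$ for the relation ``machine $e$ halts within $k$ steps''.
Then $L\in\sO_Z$, and $\al\in L_e$ iff $e\notin H$. \qed
\end{proof}

By (1) and (3), $\sN_x\subseteq\sN_Z$ iff $x\in Z$.
We will use $\sN_x$ to represent the number $x$, and $\sN_Z$ to represent the set $Z$.

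\begin{proposition}\label{prop:numbers}
The set $\{\sN_x:x\in\No\}$, the relation $\{(\sN_z,\sN_x): z\leq x\}$ and the map $\sN_x\mapsto\sO_x$ are definable.
Hence so is $\SI=\bigvee_x\sN_x$.
\end{proposition}

\begin{proof}
Consider the following first-order conditions on $X\in\Lat$:
\begin{enumerate}
\item[(a)] there is a greatest element of $\Lat$ that does not contain $X$;
\item[(b)] every $Y\in\Lat$ with $\class{shiny}\subsetneq Y\subseteq X$ has a greatest element strictly below it.
\end{enumerate}
We claim that the $\sN_x$ are exactly the maximal elements satisfying both.

By \Cref{lem:basic}(1), $\sN_x$ satisfies (a).
For (b), let $Y\subsetneq\sN_x$ be closed, and let $A\in Y$.
By \Cref{lem:basic}(1) and (3), $A$ is both $\{x\}$-decidable and $(\No\setminus\{x\})$-decidable.
By parts (2) and (3), each nonempty $A_i$ is a tail or one of the sets $C_m=[m,\al]\setminus\{x\}$ with $m<x$, and we can compute which.
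So either $Y=\class{shiny}$, or $Y=\Cl(C_m)$ for the least $m$ with $C_m\in Y$.
As $C_{m+1}$ is a truncation of $C_m$, the elements below $\sN_x$ form a finite chain, and (b) holds.

Now let $X$ satisfy (a) and (b).
If $X\not\subseteq\SI$, then $X$ contains some $\{x\}$, and hence contains $Y_m=\Cl(\{x\}\cup[m,\al])$ for all $m>x$.
The $Y_m$ increase with $m$.
They do so strictly, since $\Sm(x,\{m\})$ contains $Y_m$ but not $Y_{m+1}$.
Their join then violates (b).
So $X\subseteq\SI=\bigvee_x\sN_x$, and (a) implies that $X\subseteq\sN_x$ for some $x$.
The $\sN_x$ are pairwise incomparable, so the claim follows.
In particular $\SI$ is definable, and $\sM_z$ is definable from $\sN_z$.

Because $G$ is an order-reversing bijection, reversing all inclusions in this definition defines $\{\sO_x:x\in\No\}$.
By \Cref{lem:basic}(1), $\Shi{x}$ is the least element not contained in $\sO_x$.
Finally,
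\[
\Shi{x}\cap\SI\subseteq\sM_z\quad\Longleftrightarrow\quad z\leq x .
\]
Indeed, if $z\leq x$, then $\{x\}$ lies in $\Dec{z}$ and in $\Sm(y,\{z\})$ for all $y<z$, and \Cref{lem:basic}(2) applies.
If $z>x$, then $\{x\}\cup[z+1,\al]$ is a counterexample to the inclusion.
So the set $\{\sN_z:z\leq x\}$ is definable from $\sO_x$.
These initial segments define the order, and $\sO_x$ is matched with the last element of its segment. \qed
\end{proof}

The $\sN_Z$ are the elements that equal the join of the $\sN_x$ below them.
So formulas over $\Lat$ can quantify over numbers and over all sets of numbers, and can use order and membership.

Let $(X_p)$ be a family of closed sets, where $p$ ranges over some tuples of numbers and sets of numbers.
We say that $X_p$ is \textbf{definable from $p$} if one formula defines $X_p$ from the elements representing $p$, for every $p$ in the range.

\begin{lemma}\label{lem:dual}
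If $X_p$ is definable from $p$, then so is $G(X_p)$.
\end{lemma}

\begin{proof}
Reversing all inclusions in the formula defines $G(X_p)$, with each parameter $\sN_Z$ replaced by $G(\sN_Z)=\sO_Z$.
And $\sO_Z=\bigcap_{x\in Z}\sO_x$ is definable from $\sN_Z$ by \Cref{prop:numbers}. \qed
\end{proof}

\subsection{Definability of $S$-shininess}

We can already define $\Dec{x}$ from $x$.
But $S$-decidability asks for a single algorithm that works for all $x\in S$.
We now show that the order detects this uniformity.
Let $\sE=\bigcap_z\sM_z$.
By \Cref{lem:basic}(2), $A\in\sE$ iff every $A_i$ is upward closed in $\Omega$ and $A$ is $\{z\}$-decidable for each $z$ separately.

\begin{theorem}\label{thm:sdec}
Let $S$ be computable, and let $S_0$ and $S_1$ be the sets of its even and odd elements.
Then $\Dec{S}$ is the greatest closed $Y$ such that
\[
Y\subseteq\bigcap_{x\in S}\Dec{x}\qquad\text{and}\qquad Y\cap\sE\cap\sN_{S_p}=\class{shiny}\quad\text{for }p=0,1 .
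\]
Hence $\Dec{S}$ and $\Shi{S}$ are definable from $S$, and $\class{CFS}$ and $\class{gentle}$ are definable.
\end{theorem}

\begin{proof}
Let $A\in\Dec{S}\cap\sE\cap\sN_{S_p}$.
By \Cref{lem:basic}(3), applied to $\No\setminus S_p$, the list $A$ has computable finite spectra and no $A_i$ is $\{\al\}$.
So each nonempty $A_i$ is a tail whose minimum we can compute, and $A$ is shiny.
Thus $\Dec{S}$ satisfies the conditions.

Now let $Y\subseteq\bigcap_{x\in S}\Dec{x}$ be closed, with $Y\not\subseteq\Dec{S}$.
Consider the family $\mathcal{W}=\{W(B):B\in G(Y)\}$.
It is countable, as its members are computably enumerable.
It is closed under finite unions, by interleaving lists, and it contains $\{x\}$ for each $x\in S$.
None of its members includes $S$, since $I^S\notin G(Y)$.
So $S\setminus W$ is infinite for all $W\in\mathcal{W}$.

Enumerate $\mathcal{W}$ as $W_0,W_1,\ldots$, and choose distinct $z_n\in S\setminus(W_0\cup\cdots\cup W_n)$.
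Infinitely many $z_n$ lie in one $S_p$; let $Z$ be an undecidable set of those.
Then $Z\cap W$ is finite for every $W\in\mathcal{W}$.
For $n\in\No$, put $A_n=[n+1,\al]$ if $n\in Z$, and $A_n=[n,\al]$ otherwise.
For any list $B$, the set $A_n$ meets $B_j\cap[m,\al]$ iff
\[
\max B_j\geq\max\{m,n\}\quad\text{and not}\quad(\max B_j=n\text{ and }n\in Z).
\]
This is decidable when $W(B)\cap Z$ is finite.
So $A\in G(G(Y))=Y$ and $A\in\sN_{S_p}$.
Also $A\in\sE$, and $A$ is not shiny.
Hence $Y$ fails the second condition.

Parity is expressible with order and set quantifiers, so $\Dec{S}$ is definable from $S$.
The rest follows from \Cref{lem:dual}. \qed
\end{proof}

\subsection{Single spectra and arithmetic}

\begin{lemma}\label{lem:single}
\begin{enumerate}
\item $\Cl(\{\al\})=\class{CFS}\cap\sE$.
\item For bounded $F$, $\Cl(F)$ is the greatest closed $X\subseteq\Shi{F}$ such that $X\cap\SI\subseteq\sM_z$ for all $z\in F$.
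\item For infinite computable $D\subseteq\No$, $\Cl(D_{\omega})=\sN_{\No\setminus D}\cap(\Shi{D}\vee\Cl(\{\al\}))$.
\end{enumerate}
Hence $\class{ID}$ is definable, and $\Cl(F)$ and $\Cl(D_{\omega})$ are definable from $F$ and $D$.
The sets $D_{\omega}$ include all cofinite sets.
\end{lemma}

\begin{proof}
(1) Clearly $\{\al\}\in\class{CFS}\cap\sE$.
Let $A\in\class{CFS}\cap\sE$ and $B\in\class{ID}$.
As $A_i$ is upward closed, it meets a truncation $V$ of $B_j$ iff $\max V\in A_i$.
We can compute $\max V$, even when it is $\al$, and test this.

(2) We have $F\in\Shi{F}$.
For $z\in F$, the list $F$ lies in $\Dec{z}$ and in each $\Sm(y,\{z\})$, so $\Cl(F)\cap\SI\subseteq\sM_z$.
Conversely, let $X$ be as stated and $A\in X$.
We can compute $A_i$ as a set $F_i\subseteq F$, possibly together with a tail.
The set $A_i\cup[\max F+1,\al]$ lies in $X\cap\SI$.
By \Cref{lem:basic}(2), $A_i$ therefore contains $F\cap[y,\al]$ for each $y\in F_i$.
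So we can compute an expression of $A_i$ as an $F$-union.

(3) If $W(B)\subseteq D$, then $D_{\omega}$ meets $B_j\cap[m,\al]$ iff $\max B_j\geq m$.
Also $D_{\omega}\perp B$ for all $B\in\Dec{D}\cap\class{ID}$.
So $D_{\omega}$ lies in the right-hand side.

Conversely, let $A$ lie in the right-hand side.
Both $I^D$ and $\{\al\}$ belong to $\class{CFS}$, and to $\Sm(y,\{z\})$ for all finite $y<z$ with $y\notin D$.
Hence so does $A$.
By \Cref{lem:basic}(3), a nonempty $A_i$ has a finite minimum $m_i$, which we can compute.
Using \Cref{lem:basic}(2) for each $z\in D$, we obtain
\[
A_i=(D_{\omega}\cap[m_i,\al])\cup[t_i,\al]\qquad\text{for some }t_i\in\Omega .
\]
Let $B\perp D_{\omega}$, and let $V$ be a truncation of $B_j$.
If $V$ meets $D_{\omega}\cap[m_i,\al]$, it meets $A_i$.
Otherwise $V$ is bounded, and it meets $A_i$ iff $\max V\in A_i$.
Thus $A\perp B$. \qed
\end{proof}

\begin{proposition}\label{prop:arith}
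Addition and multiplication are definable on $\{\sN_x:x\in\No\}$.
\end{proposition}

\begin{proof}
Let $f:\No\rightarrow\No$ satisfy $f(x)>x$ for all $x$, and put
\[
X_f=\bigvee_{y}\Cl(\{y\}\cup[f(y),\al]).
\]
For every $x$, each set in this join lies in $\Sm(x,[x+1,f(x)])$.
So $f(x)$ is the greatest $m>x$ with $\Cl(\{x\}\cup[m,\al])\subseteq X_f$.
By \Cref{lem:single}(3), $f$ is definable from $X_f$, and so we can quantify over all such functions.

If $q$ is a function from $[1,c]$ to $\No$, choose $g(y)=y+c$, and $f$ with $f(x)=q(x)+c$ for $x\leq c$.
For $x\leq c$ we have $q(x)=y$ iff $f(x)=g(y)$.
Hence we can quantify over finite sequences of numbers, and express the recursive definitions of addition and multiplication. \qed
\end{proof}

Every condition of second-order arithmetic can now be stated in $\Lat$.
Fix a standard coding of lists $A$ by sets of numbers, recording the pairs $(i,x)$ with $x\in A_i$.
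Being the code of a list, $A\perp B$, $A\in\Cl(B)$ and $A\in\Fin{B}$ are all conditions of second-order arithmetic on codes, so we may use them in formulas.

\section{Definability of all methods}\label{sec:all}

What is still missing is a link between the code of a list $A$ and the \emph{element} $\Cl(A)$ of $\Lat$.
We establish it first for the tests of \Cref{sec:tests}, and then apply the two structure theorems.
For a bounded or cofinite set $C$, the condition $C\in X$ is already available, as $\Cl(C)\subseteq X$.

\subsection{Definability of the tests}

Call a gentle list of cofinite sets a \textbf{reader}.

\begin{lemma}\label{lem:reader}
For readers $R$, the sets $\Cl(R)$ and $G(R)$ are definable from $R$.
\end{lemma}

\begin{proof}
We show that $\Cl(R)$ is the greatest closed $X\subseteq\class{gentle}\cap\SI$ such that every cofinite $C\in X$ is an $R$-union.
By \Cref{lem:cover}(2), $\Cl(R)$ has this property.
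If $X$ has it and $A\in X$, then each $A_i$ is an $R$-union.
Both lists are gentle, so we can find an expression for $A_i$ by search, and $A\in\Cl(R)$.
For $G(R)$, use \Cref{lem:dual}. \qed
\end{proof}

Call a bounded list $B$ \textbf{increasing} if $0<\max B_0<\max B_1<\cdots$.
Such a list is combinable with every cofinite set $C$, since $\max B_j\in C$ for all but finitely many $j$.
We say that $B$ \textbf{controls} a closed set $X$ if:
\begin{enumerate}
\item[(i)] every bounded set $F\in X$ is a $B$-union; and
\item[(ii)] $X\subseteq G(R)$ for every reader $R\perp B$.
\end{enumerate}
By \Cref{lem:single,lem:reader}, this is a first-order condition on $X$ and the code of $B$.

\begin{lemma}\label{lem:control}
Let $B$ be increasing.
If $B$ controls $X$, $A\perp B$ and $V\in X$, then $A\perp V^b$.
Moreover, $\SI\cap G(B)$ is definable from $B$.
\end{lemma}

\begin{proof}
The function $\tau(i,j)=\max(A_i\cap B_j)$ is computable.
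Since $B$ is increasing, we can list the finitely many $j$ with $\max B_j\leq n$.
So
\[
R_{i,n}=\{\tau(i,j):\max B_j\leq n,\ \tau(i,j)>0\}\cup[n+1,\al]
\]
defines a reader.
If $\max B_j>n$, then $\max(R_{i,n}\cap B_j)=\max B_j$.
If $\max B_j\leq n$, then $\max(R_{i,n}\cap B_j)=\tau(i,j)$, because $R_{i,n}\cap[1,n]\subseteq A_i$.
Thus $R\perp B$, and $V\perp R$ by (ii).

Suppose $\max V_k=n$ is finite.
By (i), $V_k$ is a union of truncations of sets $B_j$ with $\max B_j\leq n$.
Any truncation of such a $B_j$ meets $A_i$ iff it meets $R_{i,n}$.
So the same holds for truncations of $V_k$, and $A\perp V^b$.

Let $Y$ be the join of all closed $X\subseteq\class{ID}$ that $B$ controls.
We claim that $\SI\cap G(B)=\SI\cap G(Y)$, which suffices by \Cref{lem:dual}.
By \Cref{lem:cover}(2), $\Cl(B)$ is one of these $X$, so $G(Y)\subseteq G(B)$.
Conversely, let $A\in\SI\cap G(B)$, and let $V$ belong to one of these $X$.
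We can decide whether $\al\in V_k$.
If so, every truncation of $V_k$ meets every nonempty $A_i$.
If not, we use $A\perp V^b$.
So $A\perp V$. \qed
\end{proof}

\begin{proposition}\label{prop:deffinal}
For block sequences $B$, the set $\Fin{B}$ is definable from $B$.
\end{proposition}

\begin{proof}
The set $D=\{\min B_k:k\in\mathbb{N}\}$ is infinite and computable.
Let $Y$ be the join of all closed $X\subseteq G(D_{\omega})$ that $B$ controls.
It is definable from $B$ by \Cref{lem:single,lem:dual}.
We show that $\Fin{B}=\SI\cap G(Y)$.

($\supseteq$): Let $L$ be a delay of $B$.
The set $D_{\omega}$, every cofinite set, and every reader $R\perp B$ are $B$-final.
By \Cref{prop:final}, they are all combinable with $L$.
So $\Cl(L)\subseteq G(D_{\omega})$, and $\Cl(L)$ satisfies (ii).
By \Cref{lem:cover}(2), a bounded $F\in\Cl(L)$ is an $L$-union, and hence a $B$-union; this is (i).
So $Y$ contains every delay of $B$, and \Cref{prop:final} gives the inclusion.

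($\subseteq$): Let $A$ be $B$-final with function $h$, and let $V$ belong to one of the sets $X$ in the join.
Given $i,j,m$ with $A_i\neq\emptyset$, put $r=\max\{m,\min B_{h(i)}\}$, and decide whether $V_j$ meets $D_{\omega}\cap[r,\al]$.
If it does not, $V_j$ is bounded, and we use $A\perp V^b$ from \Cref{lem:control}.

If it does, then $A_i$ meets $V_j\cap[m,\al]$.
This is clear when $\al\in V_j$.
Otherwise $V_j$ is a bounded $B$-union containing some $\min B_k\geq r$.
The blocks are disjoint, so $B_k\subseteq V_j\cap[m,\al]$; and $A_i$ meets $B_k$ because $k\geq h(i)$.
Thus $A\perp V$. \qed
\end{proof}

A general bounded list need not be increasing, and may have infinitely many sets with the same maximum.
We make it increasing by adding a new largest element to each set.
Taking a join with a suitable $\sN_Z$ then lets us remove that element from the sets on the other side.

\begin{lemma}\label{lem:tag}
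Let $B$ be a bounded list, and let $Z\subseteq\No$ be infinite, computable and disjoint from $W(B)$.
Then $\SI\cap\Dec{Z}\cap G(B)$ is definable from $B$ and $Z$.
\end{lemma}

\begin{proof}
Let $n_k=\max B_k$, and let $z_k$ be the least element of $Z$ above $n_k$ and all earlier $z_l$.
The sets $B^{\sharp}_k=B_k\cup\{z_k\}$ form an increasing list.
We claim that, for closed $X\subseteq\SI\cap\Dec{Z}$,
\[
X\subseteq G(B)\quad\Longleftrightarrow\quad(X\vee\sN_Z)\cap\Dec{Z}\subseteq\SI\cap G(B^{\sharp}).
\]
The right-hand side is first-order by \Cref{thm:sdec} and \Cref{lem:control}.
The required set is then the greatest such $X$.

($\Rightarrow$): As $B\in\sO_Z$, we have $\sN_Z\subseteq G(B)$, so $X\vee\sN_Z\subseteq\SI\cap G(B)$.
A $Z$-decidable list that is combinable with $B$ is combinable with $B^{\sharp}$.

($\Leftarrow$): Let $A\in X$, and put
\[
A^{\sharp}_{i,k}=(A_i\cup[n_k+1,\al])\setminus\{z_k\}.
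\]
This list is $Z$-decidable.
To see that it lies in $X\vee\sN_Z$, take $V\in G(X)\cap\sO_Z$.
If $\max V_j>n_k$, then $\max V_j\in A^{\sharp}_{i,k}$, because $\max V_j\neq z_k$.
If $\max V_j\leq n_k$, then $A^{\sharp}_{i,k}\cap V_j=A_i\cap V_j$.
So $A^{\sharp}\perp V$.
The hypothesis now gives $A^{\sharp}\perp B^{\sharp}$.
Since $A^{\sharp}_{i,k}\cap B^{\sharp}_k=A_i\cap B_k$, we conclude that $A\perp B$. \qed
\end{proof}

\begin{proposition}\label{prop:defdec}
For bounded lists $B$, the set $\SI\cap G(B)$ is definable from $B$.
\end{proposition}

\begin{proof}
We give one definition for infinite $W(B)$ and one for finite $W(B)$.
The distinction is arithmetical in the code of $B$.

\smallskip\noindent
\emph{Case 1: $W(B)$ is infinite.}
Being computably enumerable, it has disjoint infinite computable subsets $Z_0$ and $Z_1$.
Obtain $B^p$ from $B$ by replacing with $\emptyset$ every set whose maximum is in $Z_p$.
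Both $B^p$ and $I^{Z_p}$ lie in $\Cl(B)$, and each $B_k$ survives in $B^0$ or $B^1$.
Hence
\[
\SI\cap G(B)=\bigcap_{p=0,1}\bigl(\SI\cap\Dec{Z_p}\cap G(B^p)\bigr).
\]
We quantify existentially over $Z_0$ and $Z_1$, and apply \Cref{lem:tag}.

\smallskip\noindent
\emph{Case 2: $W(B)\subseteq[1,n]$ for some finite $n$.}
Call \emph{local} the sets $\SI\cap G(F)$ and $\SI\cap\Sm(x,F)$ with $F\subseteq[1,n]$.
The first is definable from $F$.
The second is definable from $x$ and $F$: it is the greatest closed $X\subseteq\SI\cap G(F)$ such that every cofinite $C\in X$ containing $x$ meets $F$.
(For $A\in X$, consider $C=A_i\cup[\max F+1,\al]$.)

We claim that $\SI\cap G(B)$ is the join of those intersections of local sets that are contained in $G(B)$.
There are finitely many local sets, and this containment is a condition of second-order arithmetic on codes, so the claim gives a definition.
To prove it, fix $A\in\SI\cap G(B)$, and let $A'$ belong to every local set that contains $A$.
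We must show $A'\perp B$.
After replacing $B$ by the list of its truncations, it suffices to decide whether $A'_l$ meets $B_j$.

For sets $F,F'$ of $B$, write $F\sim F'$ if $\max F=\max F'$ and $\max(A_i\cap F)=\max(A_i\cap F')$ for all $i$.
There are finitely many classes.
Finitely many indices $i$ suffice to distinguish them, so the class of $B_j$ is computable from $j$.
Choose a set $F$ of $B$ in each class.
Since $A\perp F$, also $A'\perp F$.
It remains to see that if $F\sim F'$ and $A'_l$ meets $F$, then $A'_l$ meets $F'$.

Let $x\in A'_l\cap F$, and assume $x\notin F'$.
Then $U=F'\cap[x+1,\al]$ is nonempty, and $A\perp U$.
If $x\in A_i$, then $\max(A_i\cap F')=\max(A_i\cap F)\geq x$, so $A_i$ meets $U$.
Thus $A\in\Sm(x,U)$.
Hence $A'\in\Sm(x,U)$, and $A'_l$ meets $U\subseteq F'$. \qed
\end{proof}

\subsection{Rigidity and bi-interpretability}

\begin{theorem}\label{thm:closure}
For arbitrary lists $A$, the set $\Cl(A)$ is definable from $A$.
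\end{theorem}

\begin{proof}
Suppose first that $A$ is stably infinite.
By \Cref{thm:tests}, $\Cl(A)$ is the meet of the sets $\SI\cap G(B)$ for bounded $B\perp A$, and the sets $\Fin{B}$ for which $A$ is $B$-final.
These are definable from $B$ by \Cref{prop:defdec,prop:deffinal}, and the conditions on $B$ are arithmetical in the codes.
So $\Cl(A)$ is definable from $A$, and by \Cref{lem:dual} so is $G(A)$.

Now let $A$ be arbitrary.
Consider the closed sets $X$ such that, for every stably infinite list $V$:
\[
\Cl(V)\subseteq X\ \Longrightarrow\ V\in\Cl(A),\qquad\text{and}\qquad V\perp A\ \Longrightarrow\ X\subseteq G(V).
\]
Here $V\in\Cl(A)$ and $V\perp A$ are conditions on codes, so by the first paragraph this is a first-order condition.
The set $\Cl(A)$ satisfies it.
For any $X$ that satisfies it, $X\cap\SI\subseteq\Cl(A)$ and $X\subseteq G(G(A)\cap\SI)=\Cl(A)\vee\SI$.
By \Cref{thm:split}, $X\subseteq\Cl(A)$.
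So $\Cl(A)$ is the greatest such $X$. \qed
\end{proof}

\textbf{Third-order arithmetic} is the structure $\mathcal{N}_3$ consisting of the numbers, all sets of numbers and all sets of sets of numbers, with addition, multiplication and membership.
Two structures are \textbf{bi-interpretable} if each is interpretable in the other, and each is definably isomorphic to the copy of itself obtained by composing the interpretations.
For $X\in\Lat$, let $\code(X)$ be the set of codes of the lists in $X$.

\begin{theorem}\label{thm:main}
$(\Lat,\subseteq)$ and $\mathcal{N}_3$ are bi-interpretable without parameters.
A relation on $\Lat$ is definable iff its image under $\code$ is definable without parameters in $\mathcal{N}_3$.
\end{theorem}

\begin{proof}
The relation $\perp$ is arithmetical in the codes, so the sets $\code(X)$ form a definable copy of $\Lat$ in $\mathcal{N}_3$.
In the other direction, \Cref{sec:known} interprets numbers and sets of numbers in $\Lat$.
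For sets of sets we use the classical almost disjoint family of branches of the binary tree.

Identify a set $\alpha\subseteq\No$ with its characteristic sequence, and write $\alpha|n$ for its first $n$ bits.
Let $c$ be a computable injection from binary strings to odd numbers.
Let $t_n$ be the least even number above $c(\sigma)$ for all $\sigma$ of length $n$.
Define a single set $U^{\alpha}$ and a bounded list $B^{\beta}$ by
\[
U^{\alpha}=\{c(\alpha|n):n\in\mathbb{N}\}\cup\{\al\},\qquad
B^{\beta}_n=\begin{cases}\{c(\beta|n),t_n\}&\text{if }n\in H,\\ \{t_n\}&\text{otherwise.}\end{cases}
\]
Then $U^{\alpha}$ meets $B^{\beta}_n$ iff $n\in H$ and $\alpha|n=\beta|n$.
If $\alpha\neq\beta$, this happens for finitely many $n$; if $\alpha=\beta$, it is undecidable.
So $U^{\alpha}\perp B^{\beta}$ iff $\alpha\neq\beta$.

For a set $\mathcal{X}$ of sets of numbers, put $J_{\mathcal{X}}=\bigvee_{\alpha\in\mathcal{X}}\Cl(U^{\alpha})$.
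If $\beta\notin\mathcal{X}$, then $J_{\mathcal{X}}\subseteq G(B^{\beta})$, so $U^{\beta}\notin J_{\mathcal{X}}$.
Therefore
\[
\Cl(U^{\beta})\subseteq J_{\mathcal{X}}\quad\Longleftrightarrow\quad\beta\in\mathcal{X}.
\]
The $J_{\mathcal{X}}$ are the elements that equal the join of the $\Cl(U^{\alpha})$ below them.
By \Cref{thm:closure}, they form a definable set and the displayed relation is definable.
This interprets $\mathcal{N}_3$ in $\Lat$.

The isomorphism from $\Lat$ to its copy is $X\mapsto J_{\code(X)}$.
It is definable by \Cref{thm:closure}, since $\alpha\in\code(X)$ iff $\alpha$ codes a list $A$ with $\Cl(A)\subseteq X$.
The isomorphism from $\mathcal{N}_3$ to its copy sends $x$, $Z$ and $\mathcal{X}$ to $\code(\sN_x)$, $\code(\sN_Z)$ and $\code(J_{\mathcal{X}})$, and the definitions of these sets can be written in $\mathcal{N}_3$.
The claim about relations follows by translating formulas. \qed
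\end{proof}

\begin{corollary}\label{cor:rigid}
\begin{enumerate}
\item The identity is the only automorphism of $(\Lat,\subseteq)$, and $G$ is the only isomorphism from $(\Lat,\subseteq)$ to $(\Lat,\supseteq)$.
\item If a permutation $\pi$ of $\mathfrak{T}$ preserves combinability and non-combinability, then $\pi(\T)$ and $\T$ are combinable with the same decidable theories, for every $\T\in\mathfrak{T}$.
\item The map $G$ is definable. For each computable $S$, so are the sets of $S$-shiny, $S$-decidable, $S$-final and $S$-restricted theories.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) By \Cref{prop:numbers}, an automorphism permutes the $\sN_x$ and preserves their numerical order.
So it fixes each $\sN_x$, and hence each $\sN_Z$.
By \Cref{thm:closure} it fixes each $\Cl(A)$, and every closed set is a join of these.
If $G'$ is an order-reversing isomorphism, then $G\circ G'$ is an automorphism, so $G'=G$.

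(2) Taking images under $\pi$ is an automorphism of $\Lat$, and it sends $G(\{\T\})$ to $G(\{\pi(\T)\})$.

(3) The four sets are closed by \cite{TZ}.
Their sets of codes, and the action of $G$ on codes, are definable in $\mathcal{N}_3$. \qed
\end{proof}

\begin{corollary}\label{cor:theory}
$\Lat$ has exactly $2^{2^{\al}}$ elements.
Its first-order theory is many-one equivalent to that of $\mathcal{N}_3$.
There is a sentence in the language of order that holds in $\Lat$ iff the continuum hypothesis holds.
\end{corollary}

\begin{proof}
The maps $X\mapsto\code(X)$ and $\mathcal{X}\mapsto J_{\mathcal{X}}$ are injective.
Both interpretations translate sentences computably, and the continuum hypothesis is expressible in $\mathcal{N}_3$. \qed
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

For one-sorted theories over disjoint signatures, a sharp combination method is determined by how it compares with the others.
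Model sizes, the existence of algorithms and the pairing of properties can all be recovered from inclusion.
The recovery goes through stable infiniteness, at which every combination problem splits, and through two families of tests that determine the closure of each stably infinite theory.

Three questions are left open.
The proof of \Cref{thm:split} uses that cardinalities are linearly ordered, so it does not cover several sorts; there one may ask whether every automorphism comes from a permutation of the sorts.
Like \cite{POPL,TZ}, we allow axiomatizations that are not computably enumerable, and our proofs use them; we do not know whether rigidity survives without them.
Finally, our definitions use quantifiers over the lattice, and we do not know whether countably many methods generate all of $\Lat$ using only $G$ and arbitrary intersections.

\end{document}
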